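# Concurrent Search Data Structures: Tight Cache-Miss Bounds for Memoryless, Contention-Free Executions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how few cache misses a concurrent set can incur, over all implementations, when its operations are drawn independently and do not overlap in time. There are $P$ threads, each with a coherent cache and a private memory of $S$ lines of $w$ bits. Keys follow an arbitrary distribution $p$ of entropy $H$ on $R$ keys. A fraction $u$ of the operations are updates, split evenly between insertions and deletions.

For sets with rank queries, assume $1/P\le u\le 1/2$ and that $w$ is at least a sufficiently large constant times $\log(PR)$. The least long-run number of misses plus writes per operation is then

$$\Theta\left(1+H\min\left\{\frac{uP}{w},\frac1{\log(w/u)}\right\}+\frac{H_S}{\log(w/u)}\right),\qquad H_S=\sum_k p_k\log^+\frac1{Sp_k}.$$

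The lower bound allows arbitrary encodings, arbitrary single-line atomic primitives and unbounded caches. A lock-free implementation tuned to $p$ attains it. For plain membership queries, when one bit per key fits in the cache, the least miss rate is exactly $\rho/(1+\rho)$, where $\rho=u(P-1)/2$.

## I. Introduction

A search data structure maintains a set of keys under insertions, deletions and queries. When threads share it, an access may be served by the local cache, or it may have to fetch a line that was evicted or that another thread has overwritten. The second case is far more expensive, so counting steps says little about performance.

Atalar, Renaud-Goud and Tsigas [1] built a throughput model on this observation. For a given lock-free design and a memoryless access pattern, they estimate the capacity and coherence misses and convert them into latency. Such a model can compare the designs that are fed to it. It does not say which misses a better design could avoid.

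This question is pressing for sets that also answer rank queries, a basic use of concurrent augmented trees [2–5]. Two approaches are available. The threads can *share* a tree of counters, which updates keep invalidating. Alternatively, each thread can *replicate* the set and follow a log of the updates [6], so that every update is read $P$ times. One might hope to beat both by letting threads cache compressed summaries or exchange coded combinations of updates. Sequential lower bounds do not exclude this, because they charge for every access. Indeed, a constant number of threads with large caches need only $O(1)$ misses per operation.

We show that no such scheme gains more than a constant factor, in the setting of the abstract. Theorem 1 gives the optimal cost for every key distribution and cache size, and over the stated range of update ratios, line sizes and thread counts. For example, take uniform keys, $u=1/2$, $w=\Theta(\log R)$ and unbounded caches. The optimum is

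$$\Theta\big(\min\{P,\ \log R/\log\log R\}\big).$$

The cost grows linearly with the number of threads until it equals the cost of having no cache. Membership queries behave differently. For them, the invalidation formula of [1] is a lower bound on every implementation, and it is attained when the presence bits fit in the cache (Theorem 2).

The proof for rank considers the updates by age. For each doubling of the age, either a query fetches a line written about that long ago, or its thread has already received a constant number of bits per update about that period. One fetched line can serve only $O(\log(w/u))$ doublings. The main difficulty is to show that the received bits cannot be reused across doublings. We do so by revealing the order of the updates gradually, in a way that makes the contributions of all periods add up.

Our executions are contention-free: threads interleave at the granularity of whole operations. Every lock-free implementation admits these executions, so the lower bounds also apply to its worst schedule. We make no claim about schedules in which operations overlap and hand work to one another.

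Section II reviews earlier work, and Section III states the model and the main theorem. Section IV sets up the probabilistic tools and settles membership. Sections V and VI prove the lower and upper bounds for rank. Section VII draws consequences for design.

## II. Related Work

The access pattern and the two sources of misses come from [1]. That work estimates the performance of linked lists, hash tables, skip lists and binary trees, and checks the estimates experimentally. It does not give lower bounds. Concurrent trees with order-statistic queries are developed in [2–5], and [5] identifies misses and contention near the root as a bottleneck. Log-based replication is studied in [6].

In the cell-probe model with logarithmic words, Fredman and Saks [7] proved that dynamic rank needs $\Omega(\log R/\log\log R)$ probes. Dietz [8] matched this bound. Pătraşcu and Demaine [9] obtained trade-offs for partial sums by summing information over a tree of time intervals, and Alman, Wang and Yu [10] connected such bounds to online communication. These results do not give free access to a large cache. One bounded private memory is allowed in [11, 12], and our capacity term follows their idea of charging for its contents. That idea gives nothing for unbounded caches.

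For cache-coherent memory, Attiya, Hendler and Woelfel [13] proved $\Omega(\log P)$ bounds on remote references for mutual exclusion and related problems. Their bounds concern synchronization with restricted primitives. Jayanti and Tarjan [14] use cell-probe bounds for the step complexity of concurrent set union. We know of no earlier tight bound on the coherence misses of rank queries.

We borrow several ideas. Giving a decoder the most recently written lines is the chronogram method [7]. The tree of time intervals comes from [9]. Describing an ordering by recursive halving is familiar from merge sort and wavelet trees [15]. The new step is to use this description to add up, across time scales, the information that one thread must receive. The upper bound combines known components [6, 8, 16, 17].

## III. Problem Statement

The keys are $1,\dots,R$. The operations Insert$(k)$ and Delete$(k)$ report whether they changed the set, and are called *effective* if they did. Search$(k)$ reports whether $k$ is present. Rank$(k)$ returns the number of present keys that are at most $k$. In the *membership problem* the queries are Search operations, and in the *rank problem* they are Rank operations. The set and the caches start empty.

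The model has two groups of parameters.

- **Access pattern.** Each operation independently chooses a uniform thread among $P\ge2$, a key with distribution $p$ on $R\ge 2$ keys, and a type. The type is Insert with probability $u/2$, Delete with probability $u/2$, and a query otherwise. Each operation finishes before the next one starts.
- **Platform.** Shared memory has at most $2^w$ lines of $w$ bits. Each thread has a cache of $S$ lines, with any replacement policy, and keeps $Sw$ bits of private state between operations. We allow $1\le S\le\infty$. Local computation and scratch space within an operation are free.

A *step* applies an arbitrary atomic read-modify-write primitive to one line. Load-linked, validate and store-conditional (LL, VL, SC) are also allowed, with reservations confined to one operation. A step is a *miss* if the thread has no valid copy of the line, and it then acquires one. Copies are acquired in no other way. A step that stores to the line is a *write*, and it invalidates the copies held by other threads.

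An implementation must complete each operation and answer correctly in these executions. It may depend on all parameters, including $p$, and may use random coins. A thread observes only its own operations, its coins and the values returned by its steps. We draw all coins in advance, indexed by the thread and by the sequence number of its operation.

Let $M$ and $W$ be the long-run expected numbers of misses and writes per operation, taken as upper limits (see Section IV-A). Both are charged in [1], where a compare-and-swap has a latency even on a cached line.

Logarithms are binary, and $\log^+x=\max\{0,\log x\}$. Put

$$H_Q=\sum_k p_k\log^+\frac1{Qp_k},\qquad H=H_1,\qquad H_\infty=0.$$

Since $x\log(1/x)<1$ for $x>0$, we have $H_R<1$. Finally, define

$$\Phi(\ell)=1+H\min\left\{\frac{uP}{w},\frac1\ell\right\}+\frac{H_S}{\ell}.$$

**Theorem 1.** *Let $1/P\le u\le1/2$ and $w\ge c_0\log(PR)$, where $c_0$ is a sufficiently large absolute constant. For the rank problem in the model above:*

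*(a) Every implementation with finite $W$ has*
$$M=\Omega\big(\Phi(\log(w(1+W)/u))\big).$$

*(b) There is a lock-free linearizable implementation, using reads, writes and LL/VL/SC, whose long-run expected number of steps per operation is $O(\Phi(\log(w/u)))$.*

*Consequently, the infimum of $M+W$ over all implementations is $\Theta(\Phi(\log(w/u)))$. All implied constants are absolute.*

The last statement follows from (a) and (b). If $W\le w$, the logarithm in (a) is at most $3\log(w/u)$. If $W>w$, then $W$ already exceeds $\Phi(\log(w/u))\le1+2\log R$.

## IV. Framework

### A. Event Distributions

We place the operations at the points of a Poisson process of rate 1 and execute each instantaneously. The implementation does not see these times. Formally, $M$ and $W$ are the upper limits, as $N\to\infty$, of the expected counts in $[0,N)$ divided by $N$.

Divide $[0,1)$ into consecutive intervals of lengths $p_1,\dots,p_R$, called the *atoms* of the keys. Each operation receives a uniform *position* in $[0,1)$, and its key is the one whose atom contains that position. Its thread, type and position form its *mark*.

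We use three standard properties of Poisson processes [18]:

1. Disjoint regions are independent.
2. Given the unordered set of marks in a time interval, their times are independent and uniform in that interval.
3. The expectation of a sum over the points is the integral, against the intensity, of the expected contribution of one added point (Mecke's formula).

We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. The entropy of a variable is at most the expected length of any prefix-free encoding of it.

### B. Invalidation Recovery

**Theorem 2.** *Let $0<u\le 1$ and $\rho=u(P-1)/2$. In the model of Section III, every implementation of the membership problem or of the rank problem has $M\ge\rho/(1+\rho)$. For membership, equality is attained by storing one presence bit per key, grouped into lines in any fixed way, provided that these lines are never evicted.*

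*Proof.* Fix a thread $A$. Call a key *covered* at time $t$ if some operation on it, issued by $A$ at that time, would finish without a miss. Let $\gamma(t)$ be the expected $p$-mass of the covered keys, and let $m$ be the expected number of misses of $A$ in $[0,N)$. Every operation on an uncovered key misses, so

$$m\ge\frac1P\int_0^N(1-\gamma(t))\,dt.$$

Suppose another thread performs an effective update on a covered key. This changes the correct response of every operation on that key. The update must therefore invalidate a valid line of $A$. Otherwise the miss-free operation would read the same values as before and return its old response.

Whatever the current set, other threads perform effective updates on $k$ at rate $p_k\rho/P$. Each invalidated copy was acquired by a distinct miss of $A$. Hence

$$m\ge\frac\rho P\int_0^N\gamma(t)\,dt.$$

Adding $\rho$ times the first inequality to the second gives $(1+\rho)m\ge\rho N/P$. Summing over the threads proves the lower bound.

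For the upper bound, each operation reads the line holding its key's bit. An update that must change the bit uses compare-and-swap, retrying on failure. Each update is effective with probability $1/2$, independently of the past.

For a line of total key mass $\pi>0$, accesses by $A$ and writes by other threads are thus independent Poisson processes of rates $\pi/P$ and $\pi\rho/P$. After its first access, $A$ misses exactly when the latest event of these two processes was a write by another thread. The probability of this tends to $\rho/(1+\rho)$. ∎

### C. Blocks of Time

From here on we assume the hypotheses of Theorem 1. Let $J=\lceil\log R\rceil$ and $\tau_j=2^j/u$ for $0\le j\le J$. A period of length $\tau_j$ contains $2^j$ updates on average.

Fix an integer $n\ge1$ and a shift $s\in[0,2\tau_J)$, and put $N=2(n+1)\tau_J$. For each $j$, cut $[s,s+2n\tau_J)$ into *level-$j$ blocks* of length $2\tau_j$. The blocks form a forest in which the children of a block are its two halves.

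For a block $v$, let $a_v$ be its start and $t_v$ its midpoint. List its operations by increasing position. Let $X_v$ be the bit string that records which of them occur before $t_v$.

Let $\mathcal F_v$ be the $\sigma$-field generated by:

- all coins;
- the marks and exact times of the operations before $a_v$;
- the unordered set of marks in $v$;
- the unordered set of marks in each maximal block lying entirely after $v$.

The whole state of the system at $a_v$ is determined by $\mathcal F_v$. Given $\mathcal F_v$, the times of the operations in $v$ are independent and uniform, so the bits of $X_v$ are independent and fair.

**Lemma 1.** *For every discrete random variable $Z$ of finite entropy,*
$$\sum_v I(Z;X_v\mid\mathcal F_v)\le\operatorname{Ent}(Z),$$
*where the sum is over the blocks of all levels.*

*Proof.* Order the blocks by starting time, with longer blocks first in case of a tie. We claim that if $v'$ follows $v$, then $\mathcal F_{v'}$ determines both $\mathcal F_v$ and $X_v$.

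If $v$ has positive level, then $v'$ is its first half. The maximal blocks after $v'$ are the second half of $v$ and the maximal blocks after $v$, so the claim holds.

If $v$ has level zero, then $v'$ is the first maximal block after $v$. In this case $\mathcal F_{v'}$ contains the exact times in $v$ and retains all the other information.

Therefore
$$I(Z;X_v\mid\mathcal F_v)\le\operatorname{Ent}(Z\mid\mathcal F_v)-\operatorname{Ent}(Z\mid\mathcal F_{v'}).$$
The term of the last block is at most $\operatorname{Ent}(Z\mid\mathcal F_v)$, and the sum telescopes. ∎

### D. Plan of the Lower Bound

The argument has three steps. We first describe what a thread knows at the midpoint of a block, and simulate its queries from that description. We then show that the simulated answers reveal a substantial part of $X_v$, unless queries often miss on lines of the corresponding age. Finally we sum over the blocks, using Lemma 1 for the coherence term and the size of the cache for the capacity term.

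## V. Lower Bound on the Miss Rate

Fix an implementation of the rank problem with finite $M$ and $W$. Take $n$ large enough that the expected numbers of misses and writes in $[0,N)$ are at most $(M+1)N$ and $(W+1)N$. Let $\beta$ be the least power of two satisfying

$$\beta\ge w^2(W+1)/u.$$

### A. Ages of the Missed Lines

Fix a thread $A$, and consider a hypothetical query that it issues at time $t$. Call a position *$j$-bad at $t$* if the query with that position would miss on its first access to a line whose last write before $t$ lies in

$$[t-\tau_j,\ t-\tau_j/\beta).$$

For an independent uniform position, let $\varepsilon_j^A(t)$ be the probability of being $j$-bad, and let $m^A(t)$ be the expected number of misses of the query. A given time belongs to the displayed interval for at most $\log\beta$ values of $j$. Thus $\sum_j\varepsilon_j^A(t)\le m^A(t)\log\beta$.

Thread $A$ issues real queries at rate $(1-u)/P\ge1/(2P)$. Mecke's formula gives

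$$\frac1P\sum_A\sum_j\int_0^N\varepsilon_j^A(t)\,dt\le2(M+1)N\log\beta.\tag{1}$$

Let $\omega_j(t)$ be the expected number of writes in $[t-\tau_j/\beta,t)$. Then

$$\int_0^N\omega_j(t)\,dt\le\frac{\tau_j}{\beta}(W+1)N\le\frac{\tau_j uN}{w^2}.\tag{2}$$

### B. What a Thread Knows

We use two descriptions of the knowledge of $A$.

The *transcript* $Z_A$ lists its operations in $[0,N)$ in order. For each operation it records the type and the key. It also records the address and prior contents of every line whose first access in that operation is a miss. Every other access finds the value that $A$ last saw or stored in the line. Hence $Z_A$ and the coins determine all steps of $A$.

Each record takes at most $3w$ bits, including a tag, and an end marker takes two bits. It follows that

$$\frac1P\sum_A\operatorname{Ent}(Z_A)\le\frac{3w(M+2)N}{P}+2.\tag{3}$$

For finite $S$, the *snapshot* of $A$ at time $t$ consists of its private state and the addresses and contents of its valid cached lines. Its entropy is at most $4Sw$.

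For a level-$j$ block $v$, let $V_v$ be either $Z_A$ or the snapshot at $t_v$. Define a supplement $D_v$ that contains:

- the number of operations of $A$ in $[a_v,t_v)$;
- the addresses, and the contents at $t_v$, of all lines written in $[t_v-\tau_j/\beta,t_v)$.

The first item is Poisson with mean $\tau_j/P\le2R$, so its entropy is at most $\log(e(2R+1))\le w$. Therefore

$$\operatorname{Ent}(D_v)\le3w(1+\omega_j(t_v)).\tag{4}$$

**Lemma 2.** *From $\mathcal F_v$, $V_v$ and $D_v$ one can determine an answer for every query position. The answer is the correct rank at time $t_v$ unless the position is $j$-bad at $t_v$.*

*Proof.* The data determine how many operations $A$ has performed before $t_v$. They therefore determine its private state at $t_v$ and the coins of its next operation. Guess the contents of each line at $t_v$ by the first applicable rule:

1. Use the value in $D_v$, if there is one.
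2. For a snapshot, use the valid cached copy, if there is one. For a transcript, use the value that $A$ last saw or stored in the line during $[a_v,t_v)$, if it accessed the line then.
3. Use the contents at $a_v$.

Simulate each query separately on this guessed memory, with answer zero if the simulation does not terminate.

Suppose the guess for a line is wrong. The line was written during $[a_v,t_v)$, since otherwise every rule is correct. By rule 1, its last write was before $t_v-\tau_j/\beta$. Moreover, $A$ has no valid copy of it. A valid copy would mean that $A$ accessed the line at or after that write, which makes rule 2 correct.

The real and simulated queries agree until they first access a wrongly guessed line. If they reach one, the position is $j$-bad. ∎

### C. Information in One Block

Let $\lambda_j=\sum_{k:\,p_k\le2^{-j}}p_k$ and $c_1=e^{-8}/6$.

**Lemma 3.** *For every level-$j$ block $v$ and either choice of $V_v$,*
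$$I(V_v;X_v\mid\mathcal F_v)\ge2^j\big(c_1\lambda_j-4\varepsilon_j^A(t_v)\big)-4w-3w\,\omega_j(t_v).$$

*Proof.* Put $\delta=2^{-j}$. Call an update in $v$, with position $y$ and key $k$, *isolated* if:

- $p_k\le\delta$ and $2\delta\le y\le1-2\delta$;
- no other update in $v$ has its position in $[y-2\delta,y+2\delta]$;
- it would be effective on the set as it stands at $a_v$.

These conditions are determined by $\mathcal F_v$. The positions of the updates in $v$ form a Poisson process of intensity $2/\delta$. For a position satisfying the first condition, the other two hold independently with probabilities $e^{-8}$ and $1/2$. By Mecke's formula, the expected number of isolated updates is at least

$$e^{-8}(\lambda_j-4\delta)/\delta.\tag{5}$$

Condition on $\mathcal F_v$, and let $x_i\in\{0,1\}$ indicate the presence of key $i$ at $t_v$. For an isolated update $o$ with key $k$, the bit $x_k$ equals the bit of $o$ in $X_v$, up to a known complementation. We now show how to guess it.

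Choose test positions $y^-$ and $y^+$ independently and uniformly from $(y-2\delta,y-\delta)$ and $(y+\delta,y+2\delta)$. Because $p_k\le\delta$, their keys satisfy $k^-<k<k^+$. Every key strictly between $k^-$ and $k^+$ has its atom between the test positions. Among those keys, only $k$ is updated in $v$. Consequently,

$$\operatorname{Rank}(k^+)-\operatorname{Rank}(k^-)=x_k+x_{k^+}+\text{a known integer}.$$

The bit $x_k$ is fair. It is independent of $x_{k^+}$, which depends only on the times of other operations. Given the two correct ranks, guess $x_k=1$ with probability $(x_k+x_{k^+})/2$. For either value of $x_{k^+}$, this guess is wrong with probability $1/4$.

Apply the same rule to the answers of Lemma 2, guessing arbitrarily if they are out of range. Let $b_o$ be the conditional probability that at least one test position is $j$-bad. The error probability is at most $1/4+b_o$.

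The binary entropy function satisfies $h(z)\le\log(5/4)+2z\le1/3+2z$ on $[0,1]$, by its tangent at $z=1/5$. By Fano's inequality, $(V_v,D_v)$ carries at least

$$1-\tfrac13-2\big(\tfrac14+b_o\big)=\tfrac16-2b_o$$

bits of information about the bit of $o$. The bits of $X_v$ are independent, so the information about $X_v$ is at least the sum of these quantities over the isolated updates.

Isolated updates are more than $2\delta$ apart. Their left test intervals are therefore disjoint, and so are their right test intervals. Each has length $\delta$. After averaging over $\mathcal F_v$, this gives

$$\mathbb E\sum_o b_o\le2\varepsilon_j^A(t_v)/\delta.$$

Together with (5), we obtain

$$I(V_v,D_v;X_v\mid\mathcal F_v)\ge2^j\big(c_1\lambda_j-4\varepsilon_j^A(t_v)\big)-4c_1.$$

Removing $D_v$ reduces the left side by at most $\operatorname{Ent}(D_v)$. Equation (4) completes the proof. ∎

### D. Summing over the Blocks

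Fix a finite $Q\ge1$ and put $j_0=\lceil\log(Qw)\rceil$. Let $\mathcal I_Q$ be the sum of $I(V_v;X_v\mid\mathcal F_v)$ over the blocks of levels $j_0,\dots,J$, averaged over the thread $A$ and over a uniform shift $s\in[0,2\tau_J)$. An empty sum is zero.

**Lemma 4.** *For either choice of the variables $V_v$,*
$$\mathcal I_Q\ge uN\left(\frac{c_1}{4}H_Q-6(M+1)\log\beta\right).$$

*Proof.* The number of level-$j$ blocks lies between $N/(4\tau_j)$ and $N/(2\tau_j)$. Under the random shift, their midpoints lie in $[0,N)$ and have intensity at most $1/(2\tau_j)$.

Sum Lemma 3 over these blocks and average over $s$. Using $2^j/\tau_j=u$ and (2), the contribution of level $j$ for thread $A$ is at least

$$\frac{c_1}{4}uN\lambda_j-2u\int_0^N\varepsilon_j^A(t)\,dt-2uNw2^{-j}-\frac{3uN}{2w}.$$

There are at most $w$ levels, and $\sum_{j\ge j_0}w2^{-j}\le2$. Summing over the levels, averaging over $A$ and applying (1) gives

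$$\mathcal I_Q\ge uN\left(\frac{c_1}{4}\sum_{j=j_0}^J\lambda_j-6-4(M+1)\log\beta\right).$$

A key $k$ contributes to $\lambda_j$ for every $j$ with $j_0\le j\le\min\{J,\log(1/p_k)\}$. The number of such levels is nonnegative and at least $\min\{\log R,\log(1/p_k)\}-j_0$. It is therefore at least

$$\log^+\frac1{Qp_k}-\log^+\frac1{Rp_k}-\log(2w).$$

Since $H_R<1$, we get $\sum_{j=j_0}^J\lambda_j\ge H_Q-\log w-2$. Finally, $6+\frac{c_1}{4}(\log w+2)\le2\log\beta$, because $\beta\ge w^2$ and $w$ is large. ∎

### E. Coherence and Capacity Misses

*Proof of Theorem 1(a).* First take $V_v=Z_A$ for all blocks, and $Q=1$. Lemma 1 and (3) give $\mathcal I_1\le3w(M+2)N/P+2$. Compare this with Lemma 4 and let $N\to\infty$:

$$H=O\left((M+1)\Big(\frac{w}{uP}+\log\beta\Big)\right).\tag{6}$$

This inequality does not depend on the cache size.

Next, for finite $S$, take snapshots and $Q=S$. Each block contributes at most $4Sw$, so

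$$\mathcal I_S\le\sum_{j\ge j_0}\frac{uN}{2^{j+1}}\cdot4Sw\le4uN.$$

Lemma 4 now yields

$$H_S=O\big((M+1)\log\beta\big).\tag{7}$$

For $S=\infty$ this is trivial. Equations (6) and (7) show that $M+1=\Omega(\Phi(\log\beta))$.

Since $uP\ge1$ and $P\ge2$, we have $\rho\ge1/4$. Theorem 2 gives $M\ge1/5$, and hence $M+1\le6M$. The claim follows from $\log\beta\le3\log(w(1+W)/u)$. ∎

## VI. Attaining the Bound

We first give an algorithm for non-overlapping operations, and then make it lock-free. It divides the keys into $Q$ buckets, where $1\le Q\le\min\{S,R\}$. The bucket counts are replicated, while the counts inside each bucket are shared. We charge every step, whether or not it misses. Put $\ell=\log(w/u)$.

### A. Shared Trees

Choose an arity $B$ and a buffer size $b$ by

$$(B,b)=\begin{cases}(\lfloor\sqrt w\rfloor,\lfloor\sqrt w\rfloor),&u\ge1/\sqrt w,\\[2pt](\lceil1/u\rceil,1),&u<1/\sqrt w.\end{cases}$$

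In both cases $\log B=\Theta(\ell)$ and $B/b=O(1/u)$.

The trees are shaped by the Gilbert–Moore construction [16]. Let $p'_k=(p_k+1/R)/2$, and place key $k$ at the point $y_k=\sum_{i<k}p'_i+p'_k/2$. Cut $[0,1)$ into $Q$ equal buckets, and recursively cut each cell into $B$ equal children. Let $d_k$ be the least $d\ge0$ such that $1/(QB^d)\le p'_k/2$. Then

$$\sum_kp_kd_k\le3+H_Q/\log B.$$

The depth-$d_k$ cell containing $y_k$ contains no other key. The *path* of $k$ consists of the cells containing $y_k$ at depths less than $d_k$. A cell containing several keys thus lies on all their paths.

For each cell on a path, we store the $B$ prefix sums of the numbers of present keys in its children, one per line. Following Dietz [8], changes are first recorded in a buffer of fewer than $b$ pairs (child, sign). This buffer fits in one line. Every $b$-th change empties it into the prefix sums in $O(B)$ steps. We also keep a shared presence bit for each key and a shared count for each bucket.

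An effective update changes its presence bit, its bucket count and the cells on its path. Its amortized cost is $O(1+d_k/u)$. A query counts the present keys up to $k$ within its bucket from the presence bit and two lines per cell on its path. Updates have frequency $u$, so the expected amortized cost per operation is

$$O(1+H_Q/\ell).\tag{8}$$

### B. Replicated Counts

If $Q=1$, the construction is complete. Otherwise a query also needs the counts of the earlier buckets. Each thread keeps a private copy of all $Q$ counts and a pointer into a shared log. These fit in $Sw$ bits when $c_0$ is large.

An effective update appends its bucket and sign to the log and advances a shared tail pointer. Buckets are encoded with a Shannon code for their $p'$-masses, and entries are packed contiguously. The entry for key $k$ has at most

$$\min\{\log(1/p_k),\log R\}+3$$

bits, so it touches at most two lines. The log grows by at most $u(H+3)$ bits per operation in expectation.

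Before answering a query, a thread applies the entries between its pointer and the tail. Reading $x$ bits costs at most $x/w+2$ steps, and each thread processes each entry at most once. The expected amortized cost per operation is therefore

$$O\big(1+uP(H+3)/w\big).\tag{9}$$

To bound the space, an update that appends the $PQ$-th entry resets the tail and raises one flag per thread. Each query checks its thread's flag first. If the flag is raised, the query copies the shared bucket counts, moves its pointer to the tail and lowers the flag. A reset causes $O(PQ)$ steps in total, which is $O(1)$ per update. All the structures fit in $2^w$ lines when $c_0$ is large.

### C. Lock-Freedom

We use a single commit line with helping, in the style of [17].

**Lemma 5.** *The algorithm above can be made lock-free and linearizable with LL/VL/SC, at a constant-factor cost in non-overlapping executions.*

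*Proof.* Add a descriptor array for each thread and a line *owner*, which is either empty or names a thread. An attempt at an operation proceeds as follows.

1. Apply LL to *owner*. If it names a thread, help that thread and restart.
2. Run the operation on a scratch copy of the private state, buffering its writes. Validate *owner* after every shared read, and restart on failure.
3. If there are no writes, adopt the new private state and return.
4. Otherwise, store the list of writes, with distinct addresses, in the thread's descriptor. Use SC to put the thread's name in *owner*, and restart on failure.
5. Adopt the new private state. Apply LL to *owner*, help if it names a thread, and return.

A helper goes through the named thread's list. For each entry, it applies LL to the target line and validates *owner*. If the line already holds the new value, the helper moves on. Otherwise it tries SC and repeats. It also validates *owner* after every descriptor read, and stops helping whenever a validation fails. After the last entry, it tries to empty *owner* with SC.

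Call a period between successful SC steps on *owner* a *phase*. While *owner* names a thread, that thread's descriptor is unchanged, because the thread rewrites it only after seeing *owner* empty.

We claim that every successful SC on a data line occurs in the phase in which it was validated. Consider a first violation. During the phase of its validation, all data writes came from that phase's list, so a target that held its new value kept it. The violating helper's LL saw a different value, whereas the helper that ended the phase saw the new one. The line was therefore written after that LL and before the phase ended. The later SC must fail, a contradiction.

It follows that, while *owner* is empty, the data are constant and reflect exactly the committed operations. We linearize a writing operation at its successful SC in step 4, and any other operation at the LL in step 1 of its final attempt.

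Suppose that steps continue forever but no further operation returns. Each thread can then commit at most once more, so there is a last phase. If *owner* names a thread in that phase, a running helper finishes the list and ends the phase. If *owner* is empty, a running thread returns or commits. Each outcome is a contradiction, so the algorithm is lock-free.

When an operation runs alone, its first attempt succeeds. It takes $O(1)$ steps per original step. ∎

*Proof of Theorem 1(b).* If $uP/w\ge1/\ell$, take $Q=1$. Equation (8) gives cost $O(1+H/\ell)$.

Otherwise take $Q=\min\{S,R\}$. Then $H_Q\le H_S+1$ and $uP/w<1$. Equations (8) and (9) give cost $O(1+uPH/w+H_S/\ell)$.

In both cases the cost is $O(\Phi(\ell))$, and Lemma 5 completes the proof. ∎

## VII. Applications: to Replicate or not to Replicate

Under its hypotheses, Theorem 1 gives a design rule that is optimal up to constants. Replicating one bit of key entropy costs $uP/w$ per operation, while sharing it costs $1/\log(w/u)$. One should therefore replicate as much as private memory allows when

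$$uP<\frac{w}{\log(w/u)},$$

and share otherwise. This threshold does not depend on the key distribution or on the number of keys.

Skew enters through the entropies alone. For a Zipf law of fixed exponent above 1, $H$ is bounded as $R$ grows, so the optimal cost is constant. For a fixed exponent of at most 1, $H=\Theta(\log R)$. With unbounded caches, the optimal cost is then of the same order as for uniform keys.

The theorem also limits what a latency model can predict for any rank structure. Suppose that costs are taken from contention-free executions, that each miss or write is charged a latency of at least $t$, and that latencies are added as in [1]. The predicted throughput is then $O(P/(t\,\Phi(\ell)))$. In the uniform example of Section I, this ceiling stays at $O(1/t)$ until $P$ exceeds $\log R/\log\log R$.

For membership, the probability of a coherence miss on a node is estimated in [1] as

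$$\frac{\lambda^{cas}(P-1)}{\lambda^{cas}P+\lambda^{read}}.$$

A line of presence bits has $\lambda^{cas}:\lambda^{read}=(u/2):(1-u/2)$, so this expression equals $\rho/(1+\rho)$. By Theorem 2, no encoding of the set has fewer misses per operation. The theorem also shows that, without evictions, packing and padding these bits give the same miss rate. This is an exact instance of the observation in [1] that false sharing need not hurt.

## VIII. Conclusion

For memoryless, contention-free executions with balanced updates, we have found the optimal number of misses and writes for rank queries up to a constant factor, in the parameter range of Theorem 1. The cost separates into a coherence term and a capacity term, and the coherence term remains even with unbounded caches. For membership, we have found the exact optimal miss rate when the presence bits fit in the cache.

The matching rank implementation serializes its writers and treats local computation as free. It establishes the optimum in this model, and we have not evaluated it on hardware. It remains open to determine the optimum when overlapping operations can delegate work, and when queries and updates follow different key distributions.
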